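# An exponential gap between tangent-space and equivariant-embedding neural networks on manifolds

Claude

*Autonomous unpublished manuscript*

## Abstract

A neural network can read manifold-valued data through an equivariant embedding (an eDNN) or through the Riemannian log map at a base point (a tDNN). The Hölder rates of the two constructions agree. We show that their sample complexities can differ exponentially in the dimension $d$. Throughout, the design is uniform and the symmetry group acts orthogonally on the embedding.

On a sequence of lens spaces, we give smooth regression functions that a tDNN learns with polynomially many samples and operations, using layerwise stochastic gradient descent and a base point chosen by validation. With $2^{d/3}$ samples, an eDNN of any depth and width, on any equivariant embedding, does asymptotically no better than a constant. This holds for global minimizers of the squared loss with weight decay. It also holds for rotation-invariant training with subexponential gain, the gain being the size of the first-layer outputs times the Lipschitz constant of the later layers.

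The underlying inequalities hold on every compact homogeneous space. For weight decay and explicit targets, they are sharp up to a logarithm. The best equivariant embedding needs about $d^2$ samples on planar shape space, and about $d^m$ on oriented Grassmannians of fixed rank $m\ge2$. In a tangent space, $O(d)$ samples suffice.

## 1 Introduction

Shapes, subspaces and directions are points of manifolds, and they must be turned into vectors before a feedforward network can use them. Fang, Ohn, Gupta and Lin [8] studied two general ways of doing so. Their *extrinsic* networks (eDNNs) apply an embedding that respects the symmetries of the manifold. Their *intrinsic* networks (iDNNs) apply log maps, and are called tDNNs when there is one tangent space. For both eDNNs and iDNNs they proved the rate $n^{-2\beta/(2\beta+d)}$, up to logarithms, over $\beta$-Hölder functions. In their experiments, however, the intrinsic networks were more accurate.

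The theory leaves open whether either construction has a real statistical advantage. Related results also give ties. Networks that ignore the geometry attain the same rate [4, 17]. Intrinsic and extrinsic Matérn processes contract equally fast [16], and several symmetry-aware architectures have the approximation rates of ordinary networks [19]. These results fix the manifold and let the sample or network size grow. In the applications of [8], $d$ is often near one hundred or larger, so the dependence of the sample size on $d$ matters.

We show that in this regime the two constructions can be far apart, whichever equivariant embedding is chosen. All results assume a uniform design and an orthogonal action on the embedding. Our contributions are the following.

1. On every compact homogeneous space, we bound the risk of eDNNs from below in terms of the dimensions of group representations. The bounds cover weight-decay minimizers and rotation-invariant training with controlled gain. They do not depend on the depth, the width, or the dimension and scale of the embedding (Theorems 2 and 3).
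2. For weight decay and explicit targets on four families of manifolds, we determine the sample complexity of the best equivariant embedding up to a logarithm. Every integer exponent $q\ge2$ occurs, while tDNNs need only $O(d)$ samples (Theorem 6).
3. On planar shape space, one of the main examples of [8], we give a target that layerwise stochastic gradient descent (SGD) learns in a tangent space from $O(d\log^4d)$ samples. Rotation-invariant eDNN training with bounded gain needs order $d^2/\log d$ (Theorem 7).
4. On lens spaces, the gap between layerwise SGD for tDNNs and both kinds of eDNN estimators becomes exponential (Theorem 8).

Section 2 proves the lower bounds and Section 3 the upper bounds. Section 4 combines them on specific manifolds, and Section 5 discusses their scope.

## 2 Extrinsic deep neural networks (eDNNs) on homogeneous manifolds

### 2.1 eDNNs and equivariant embeddings

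Let $M$ be a compact connected $d$-dimensional Riemannian manifold on which a compact Lie group $G$ acts transitively by isometries. Let $\mu$ be the normalized volume. We observe
$$y_i=f_0(x_i)+\epsilon_i,\qquad i=1,\dots,n,$$
where the $x_i$ are i.i.d. with law $\mu$. The errors are i.i.d., centered, independent of the inputs, and satisfy $|\epsilon_i|\le1$. They may be zero. The risk is $R(f,f_0)=\|f-f_0\|_\mu^2$, where $\|\cdot\|_\mu$ is the norm of $L^2(\mu)$. We write $[t]_a$ for the truncation of $t$ to $[-a,a]$. Constants $c,C>0$ may change between occurrences and never depend on $d$.

A network of depth $L\ge1$ is
$$F=A_{L+1}\circ\sigma\circ A_L\circ\cdots\circ\sigma\circ A_1,\qquad A_l(z)=W_lz+b_l,\quad \sigma(t)=\max(t,0).$$
Its weight-decay penalty is $\operatorname{pen}(F)=\sum_l\|W_l\|_F^2$. As usual, biases are not penalized. Following [8], $\mathcal F(L,P,S,1)$ denotes the networks of depth $L$ and width $P$ with at most $S$ nonzero parameters, all bounded by $1$.

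A map $J:M\to\mathbb R^D$ is *equivariant* if $J(gx)=\rho(g)J(x)$ for a representation $\rho:G\to O(D)$. An eDNN is a function $F\circ J$ with $J$ an equivariant embedding. Our lower bounds do not use injectivity.

**Remark 2.1.** The definition in [8] allows $\rho$ to take values in $GL(D,\mathbb R)$. We require the symmetries to act rigidly, as they do in the compact examples of [8]. This excludes, for instance, low-dimensional separating invariants such as those of [6], which need not respect the action of $G$. The smallest dimensions of equivariant embeddings are studied in [22].

**Definition 1.** For $N>1$, let $\mathcal A_N$ be the $\sigma$-field generated by all equivariant maps into spaces of dimension less than $N$. Set
$$\Delta_N(f_0)=\big\|f_0-E[f_0\mid\mathcal A_N]\big\|_\mu .$$

Thus $\Delta_N(f_0)$ measures the part of $f_0$ that no function of low-dimensional equivariant features can express.

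Given $J$ and $N$, split $\mathbb R^D$ orthogonally into irreducible subspaces. Let $E_-$ be the sum of those of dimension less than $N$, and $E_+$ the sum of the others. Write $J=J_-+J_+$ accordingly. Then $J_-$ is $\mathcal A_N$-measurable, and $r=\|J_+(x)\|$ does not depend on $x$. Define the Gram matrix and event
$$\mathsf K=\big(\langle J_+(x_i),J_+(x_j)\rangle\big)_{i,j\le n},\qquad \mathcal E=\{\mathsf K\succeq (r^2/2)I\}.$$
If $r=0$, all statements of this section are immediate, so the proofs assume $r>0$.

**Lemma 1.** *For every matrix $A$ with $D$ columns, $\int\|AJ_+\|^2d\mu\le r^2\|A\|_F^2/N$. Moreover, $\Pr(\mathcal E^c)\le4n^2/N$.*

*Proof.* The matrix $\Sigma=\int J_+J_+^\top d\mu$ commutes with $\rho$ and has trace $r^2$. An eigenspace with positive eigenvalue is an invariant subspace of $E_+$, so it has dimension at least $N$. Hence $\Sigma\preceq(r^2/N)I$, which gives the first claim. Next,
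$$E\|\mathsf K/r^2-I\|_F^2=n(n-1)\operatorname{tr}(\Sigma^2)/r^4\le n^2/N,$$
and Markov's inequality gives the second. ∎

### 2.2 Approximation analysis for eDNNs

**Theorem 1.** *Every network $F$ satisfies*
$$\|F\circ J-f_0\|_\mu\ge\Delta_N(f_0)-\frac r{\sqrt N}\prod_{l=1}^{L+1}\|W_l\|_F ,$$
*and so does any truncation of $F$. If $J$ is $1$-Lipschitz and $F\in\mathcal F(L,P,S,1)$, the subtracted term is at most $\operatorname{diam}(M)\sqrt{S^{L+1}/N}$.*

*Proof.* We have
$$|F(J(x))-F(J_-(x))|\le\|W_1J_+(x)\|\prod_{l\ge2}\|W_l\|_F,$$
and truncation preserves this inequality. Apply Lemma 1 and note that $F\circ J_-$ is $\mathcal A_N$-measurable.

For the last claim, $\int J_+d\mu$ is a fixed vector of $E_+$, hence zero. Thus $r\le\operatorname{diam}(M)$. Also $\|W_l\|_F\le\sqrt S$. ∎

### 2.3 Statistical risk analysis for eDNNs

Theorem 1 can be evaded by enlarging the weights or rescaling the embedding. For the weight-decay estimator
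$$\hat F\in\operatorname*{argmin}_F\ \frac1n\sum_{i=1}^n\big(y_i-F(J(x_i))\big)^2+\lambda\operatorname{pen}(F),\tag{1}$$
neither helps. Here the minimum is over a given architecture and $\lambda>0$.

**Theorem 2.** *On the event $\mathcal E$, simultaneously for all depths, widths and $\lambda>0$, every minimizer of (1) satisfies*
$$\|\hat F\circ J-f_0\|_\mu\ge\Delta_N(f_0)-\Big(\frac2N\sum_{i=1}^ny_i^2\Big)^{1/2}.$$
*The same holds for any truncation of $\hat F$.*

*Proof.* Let $\hat y\in\mathbb R^n$ be the fitted values. Multiplying the last layer by $t\in[0,1]$ does not increase the penalty, so $\|y-\hat y\|\le\|y-t\hat y\|$. Letting $t\uparrow1$ gives $\langle\hat y-y,\hat y\rangle\le0$. Hence $\|\hat y\|\le\|y\|$.

On $\mathcal E$, the vector $v=\sum_i(\mathsf K^{-1}\hat y)_iJ_+(x_i)$ satisfies
$$\langle v,J(x_i)\rangle=\hat y_i,\qquad \|v\|^2=\hat y^\top\mathsf K^{-1}\hat y\le2\|y\|^2/r^2.$$
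Any architecture can compute $z\mapsto\langle v,z\rangle$ on $J(M)$ with one active neuron per layer. Give each weight matrix the norm $\|v\|^{1/(L+1)}$, use a large first bias to stay in the linear range of $\sigma$, and cancel it with the last bias.

This network has the same fitted values as $\hat F$. Therefore $\operatorname{pen}(\hat F)\le(L+1)\|v\|^{2/(L+1)}$. By the inequality of arithmetic and geometric means, $\prod_l\|\hat W_l\|_F\le\|v\|$. Theorem 1 finishes the proof. ∎

Gradient methods need not find a minimizer of (1), so we treat them separately.

**Definition 2.** Consider a randomized learner that maps data $(z_i,y_i)$ to a matrix $W$ and a Lipschitz function $\Psi$, and predicts $\Psi(Wz)$. It is *rotation-invariant* if, for every $O\in O(D)$, its output on $(Oz_i,y_i)$ has the law of $(WO^\top,\Psi)$. When $z_i=J(x_i)$, its *gain* $\kappa$ is defined by
$$\kappa^2=E\Big[\operatorname{Lip}(\Psi)^2\Big(\frac1n\sum_{i=1}^n\|WJ(x_i)\|^2+\int\|WJ\|^2d\mu\Big)\Big].$$

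Gradient descent and SGD with an isotropically initialized first layer are rotation-invariant, with or without momentum and weight decay [12, 15]. Any other optimizer becomes so after a uniformly random rotation of the input coordinates.

The gain does not involve the size of $W$ or $J$ separately. Suppose that the first-layer outputs have root mean square norm at most $A$ on training and test inputs, and that the later weight matrices have operator norm at most $A$. Then $\kappa\le\sqrt2A^{L+1}$.

**Theorem 3.** *If $n\le N/2$, the predictor $\hat f=\Psi(WJ(\cdot))$ of a rotation-invariant learner with gain $\kappa$ satisfies*
$$\big(E\,R(\hat f,f_0)\big)^{1/2}\ge\Delta_N(f_0)\Pr(\mathcal E)^{1/2}-2\kappa\sqrt{n/N}.$$

*Proof.* Assume $\kappa<\infty$. By absorbing $\operatorname{Lip}(\Psi)$ into $W$, we may assume that $\Psi$ is $1$-Lipschitz. Fix data in $\mathcal E$, and let $E'$ be expectation over the learner's randomness. Put
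$$a=E'\frac1n\sum_i\|WJ(x_i)\|^2,\qquad b=E'\int\|WJ\|^2d\mu .$$
Let $V$ and $V_+$ be the spans of the $J(x_i)$ and of the $J_+(x_i)$, with orthogonal projections $\Pi_V$ and $\Pi_+$. Then $V\subset E_-\oplus V_+$. By Lemma 1, $t(x)=\|\Pi_+J_+(x)\|$ satisfies $\int t^2d\mu\le nr^2/N$.

If $O\in O(D)$ fixes $V$ pointwise, then $(WO,\Psi)$ and $(W,\Psi)$ have the same law. Taking $O=2\Pi_V-I$ removes cross terms, and the other choices of $O$ make all directions in $V^\perp$ equivalent. So for some $\nu\ge0$ and all $v$,
$$E'\|Wv\|^2=E'\|W\Pi_Vv\|^2+\nu\|v-\Pi_Vv\|^2.\tag{2}$$
Since $\|J-\Pi_VJ\|^2\ge r^2-t^2$ and $n\le N/2$, this gives $b\ge\nu r^2/2$. The Gram matrix of the $J(x_i)$ dominates $\mathsf K$, so $\sum_iJ(x_i)J(x_i)^\top\succeq(r^2/2)\Pi_V$. Thus
$$\nu r^2\le2b,\qquad r^2E'\|W\Pi_V\|_F^2\le2na.\tag{3}$$

Choose a unit vector $z_0\in E_+$ orthogonal to $V_+$, which is possible because $\dim E_+>n$. For each $x$, an orthogonal map fixing $E_-\oplus V_+$ sends $J(x)$ to $J_-(x)+rz_0+v(x)$, where
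$$v(x)=\Pi_+J_+(x)+\Big(\sqrt{r^2-t(x)^2}-r\Big)z_0 .$$
Here $\|v(x)\|^2\le2t(x)^2$ and $\Pi_Vv(x)=\Pi_VJ_+(x)$. By invariance, the averaged predictor is
$$\bar f(x):=E'\hat f(x)=E'\Psi\big(W(J_-(x)+rz_0+v(x))\big).$$
Compare it with the $\mathcal A_N$-measurable function $f_-(x)=E'\Psi(W(J_-(x)+rz_0))$. By (2), (3) and Lemma 1,
$$\|\bar f-f_-\|_\mu^2\le\int E'\|Wv\|^2d\mu\le\frac{r^2E'\|W\Pi_V\|_F^2+2n\nu r^2}{N}\le\frac{4n}N(a+b).$$
Jensen's inequality gives $E'R(\hat f,f_0)\ge\|\bar f-f_0\|_\mu^2$, and $\|f_--f_0\|_\mu\ge\Delta_N(f_0)$. The claim follows from Minkowski's inequality over the data in $\mathcal E$. ∎

**Remark 2.2.** Lower bounds from rotation invariance go back to Ng [15]; see also [12]. Abbe and Boix-Adserà [1] combine algorithmic symmetry with Schur orthogonality, which also underlies Lemma 1, to bound the running time of noisy gradient descent. Theorem 3 bounds the sample size and needs no gradient noise. The passage from weight decay to products of norms is standard [14]. Barriers at the dimensions of spaces of harmonics are known for kernel methods [10], and regularized networks can beat their kernels [23]. Theorems 2 and 3 give a barrier that survives training of all layers.

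## 3 Intrinsic deep neural networks (iDNNs) with one tangent space

### 3.1 The tDNN architecture

A tDNN is a function $F\circ\log_o$, where $o\in M$ is a base point. The log map is defined off the cut locus, which is $\mu$-null.

**Remark 3.1.** One tangent space already attains the Hölder rates of [8]. Indeed, $f_0=(f_0\circ\exp_o)\circ\log_o$, and $f_0\circ\exp_o$ is Hölder on a cube containing the range of $\log_o$. The Euclidean bounds used in [8] therefore apply with a single chart.

We work with quotients $M=\{u\in\mathbb F^{k\times m}:u^*u=I\}/\Gamma$, where $\Gamma$ acts on the right and the metric comes from the Frobenius norm. The symmetry group is $G=SO(k)$ for $\mathbb F=\mathbb R$ and $G=SU(k)$ for $\mathbb F=\mathbb C$. The rank $m$ is fixed and $k>2m$ grows, so $d\asymp k$.

| $M$ | $\mathbb F,\ m,\ \Gamma$ | $d$ | $q$ | $J_0([u])$ | $Q(Z)$ |
|---|---|---|---|---|---|
| Planar shapes $\Sigma_2^{k+1}$ | $\mathbb C,\ 1,\ U(1)$ | $2k-2$ | $2$ | $uu^*$ | $\lvert Z\rvert^2$ |
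| Grassmannian | $\mathbb R,\ m,\ O(m)$ | $m(k-m)$ | $2$ | $uu^\top$ | $\lVert Z\rVert_F^2$ |
| Oriented Grassmannian, $m\ge2$ | $\mathbb R,\ m,\ SO(m)$ | $m(k-m)$ | $m$ | $u_1\wedge\dots\wedge u_m$ | $\det Z$ |
| Lens space, $p\ge2$ | $\mathbb C,\ 1,\ \mathbb Z_p$ | $2k-1$ | $p$ | $u^{\otimes p}$ | $\operatorname{Re}Z^p$ |

Here $J_0$ is the standard equivariant embedding, and
$$k^{q/2}\langle J_0([u]),J_0([w])\rangle=Q(\sqrt k\,w^*u).\tag{4}$$
The lens space consists of planar configurations modulo translation, scale, and rotation by multiples of $2\pi/p$.

For a base point $o=[e]$, identify $T_oM$ with the horizontal space at $e$. We feed the network the vector
$$\xi(x)=\frac{2\sqrt k}{\pi}(I-ee^*)\log_ox .$$
The projection discards one coordinate for lens spaces and does nothing in the other cases. In this section, $u$ denotes the representative of $x$ at the end of the horizontal lift, starting at $e$, of the minimizing geodesic.

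**Lemma 2.** *We have $\|\xi\|_F\le2\sqrt{mk}$. If $\|e^*u\|\le1/2$, then*
$$\xi=\sqrt k\,(u-ee^*u)\,s$$
*for an $m\times m$ matrix $s$ with $\|s-I\|\le C\|e^*u\|$. In the complex cases this formula always holds, with a scalar $s\in[2/\pi,1]$ that depends only on $e^*u$ and satisfies $1-s\le|e^*u|$. In those cases, for $x\sim\mu$, the direction of $\xi$ is uniform in $e^\perp\cong\mathbb R^{2k-2}$ and independent of $e^*u$.*

*Proof.* In the real cases, let $\log_ox=U_1\Theta U_2^\top$ be a thin singular value decomposition. The geodesic formula [7] gives
$$u=(eU_2\cos\Theta+U_1\sin\Theta)U_2^\top.$$
All angles lie in $[0,\pi]$, since otherwise subtracting $2\pi$ would shorten the geodesic. The numbers $|\cos\theta_i|$ are the singular values of $e^\top u$. Take $s=U_2\frac{2\Theta}{\pi\sin\Theta}U_2^\top$.

In the complex cases, $u$ maximizes $\cos\theta=\operatorname{Re}e^*u$ over its orbit, so $\theta\le\pi/2$. Also $\log_ox=\frac\theta{\sin\theta}(u-e\cos\theta)$. Thus $s=2\theta/(\pi\sin\theta)$ and $1-s\le1-2\theta/\pi\le\cos\theta$. Finally, passing from a uniform unit vector to this representative multiplies it by a phase that depends only on its $e$-coordinate. ∎

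### 3.2 Approximation analysis for tDNNs

**Theorem 4.** *Fix a family in the table, including $m$ and $p$. Let $f_0([u])=\psi(\sqrt k\,w^*u)$, where $w^*w=I$ and $\psi$ is a fixed bounded, continuous, $\Gamma$-invariant function. Let $e$ be uniformly random. For every $\varepsilon>0$ and all large $k$, there is a network $F^*$ with one hidden layer such that*
$$E_e\,R(F^*\circ\xi,f_0)\le\varepsilon .$$
*Its width and penalty do not depend on $k$ or $w$.*

*Proof.* Let $Z$ be a standard Gaussian matrix in $\mathbb F^{m\times m}$. Networks with one hidden layer are dense in $L^2$ of its law [11]. Choose one, $F_0$, with $E(F_0(Z)-\psi(Z))^2<\varepsilon$. The network $F^*(\xi)=F_0(w^*\xi)$ has the same width and penalty.

The law of $(e,u,\xi)$ is $G$-invariant. Hence $u$ is uniform and $\sqrt k\,w^*u\to Z$ in law. Moreover, $\sqrt k\,w^*e$ is tight, and $\|e^*u\|\to0$ in probability because this norm does not depend on the representative. Lemma 2 gives $w^*\xi-\sqrt k\,w^*u\to0$ in probability.

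Invariance and $\|\xi\|_F\le2\sqrt{mk}$ also give $E\|w^*\xi\|_F^4\le C$. The squared errors are therefore uniformly integrable, and the expected risk tends to $E(F_0(Z)-\psi(Z))^2$. ∎

For SGD we need a quantitative version in the plane. It is a standard Fourier representation in the spirit of [2, 3].

**Lemma 3.** *Let $\psi\in C^\infty(\mathbb R^2)$ be supported in a fixed disc, with $\|\psi\|_{C^5}\le H$. For $v$ uniform on the unit circle,*
$$\psi(z)=E_v\int_{\mathbb R}a(v,b)\,\sigma(v\cdot z+b)\,db,\qquad |a(v,b)|\le CH(1+|b|)^{-4},$$
*where $C$ depends only on the disc.*

*Proof.* Fourier inversion in polar coordinates gives $\psi(z)=E_v\psi_v(v\cdot z)$, where
$$\psi_v(t)=\frac1{4\pi}\int_{\mathbb R}|\tau|\,\hat\psi(\tau v)e^{i\tau t}d\tau .$$
The derivatives of $\hat\psi(\tau v)$ up to order four are bounded by $CH(1+|\tau|)^{-5}$. So $|\tau|^3\hat\psi(\tau v)$ and its fourth distributional derivative are measures of total variation at most $CH$. Hence $|\psi_v''(t)|\le CH(1+|t|)^{-4}$.

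The difference between $\psi_v(t)$ and $\int\psi_v''(-b)\sigma(t+b)\,db$ is affine in $t$ and tends to zero as $t\to-\infty$. It therefore vanishes. ∎

### 3.3 Statistical risk analysis for tDNNs

We first record a standard bound for weight decay; compare [2, 14].

**Lemma 4.** *Let $|f_0|\le1$, and use in (1) any feature map of norm at most $A$, where $A\ge1$. Take one hidden layer and $\lambda=C_1A/\sqrt n$, with a suitable absolute constant $C_1$. For every fixed network $F^*$ of the same width, applied to the same features,*
$$E\,R([\hat F]_2,f_0)\le R(F^*,f_0)+C\big(1+\operatorname{pen}(F^*)\big)A/\sqrt n .$$

*Proof.* On the ball of radius $A$, a network with $\operatorname{pen}(F)\le2^j$, $j\ge0$, can be written as $c_0+\sum_la_l\sigma(g_l\cdot z+b_l)$ with $\|g_l\|=1$, $|b_l|\le A$ and $\sum_l|a_l|\le2^j$. After truncation we may also assume $|c_0|\le2+2^{j+1}A$.

Let $Z_j$ be the supremum, over these truncated networks, of population loss minus empirical loss. Symmetrization and contraction give $EZ_j\le C_02^jA/\sqrt n$. Bounded differences give $\operatorname{Var}Z_j\le C/n$. Hence
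$$E\big(Z_j-2C_02^jA/\sqrt n\big)_+\le C2^{-j}/\sqrt n .$$
Summing over $j$, the gap for every $F$ is at most $2C_0(1+2\operatorname{pen}(F))A/\sqrt n+Z'$, where $EZ'\le C/\sqrt n$. Truncation does not increase the empirical loss, because $|y_i|\le2$. Take $C_1=4C_0$ and compare $\hat F$ with $F^*$ in (1). ∎

Next we analyze gradient training in the complex cases. We train
$$F(\xi)=\sum_{j=1}^Pa_j\sigma(g_j\cdot\xi+b_j)$$
one layer at a time. The scheme follows Damian, Lee and Soltanolkotabi [5], with several normalized steps in place of their single first-layer step.

1. Draw the $g_j$ independently and uniformly from the unit sphere of $e^\perp$. Set $b_j=0$ and $a_j=a_0>0$.
2. Repeat $T$ times, each time with $n_1$ fresh observations: compute
$$\hat g_j=\frac1{n_1}\sum_i\big(y_i-F(\xi_i)\big)\,\xi_i\,1\{g_j\cdot\xi_i>0\},$$
and replace $g_j$ by $\hat g_j/\|\hat g_j\|$ if $\hat g_j\ne0$. This is a gradient step with weight decay equal to the reciprocal step size, followed by normalization.
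3. Draw the $b_j$ independently and uniformly from $[-B,B]$, where $B\ge1$. Starting from $a=0$, run projected SGD for $a$ in the unit ball on $n_2$ fresh observations, with step size $1/(PB^2\sqrt{n_2})$. Average the iterates.

We consider targets of the form
$$f_w([u])=\gamma k|w^*u|^2+\varphi(\sqrt k\,w^*u),\qquad \|w\|=1,\quad 0<\gamma\le1.\tag{5}$$
On planar shape space, $\varphi=0$. On a lens space, $p\ge3$ is odd and $\varphi:\mathbb C\to[-1,1]$ is continuous, odd and $\mathbb Z_p$-invariant.

Let $f_0=f_{w_0}$, and let $w$ be a unit vector with $e^*w=0$. Write $\Pi$ for the projection onto the real plane spanned by $w$ and $iw$. For $\delta\in(0,1/2)$, put
$$T=\lceil C\log(kP/\delta)\rceil,\qquad \eta=\frac\delta{CT},\qquad \alpha=\sqrt{\frac\delta{kP}},$$
and assume, with suitable absolute constants, that
$$\|f_0-f_w\|_\mu+a_0P\le c\gamma\eta\alpha,\qquad n_1\ge\frac{CPT}{\delta(\gamma\eta\alpha)^2}.\tag{6}$$

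**Lemma 5.** *Let $v_j$ be the initial value of $\Pi g_j/\|\Pi g_j\|$. Under (6), with probability at least $1-2\delta$, step 2 ends with $\|g_j-v_j\|\le\delta$ for all $j$.*

*Proof.* Let $\omega=\xi/\|\xi\|$ and condition on $e^*u$. Multiplying $\omega$ by a nontrivial element of $\Gamma$ preserves $f_w$, so $E[f_w\xi]=0$. The $\varphi$-term is odd in $\omega$, while $\xi\operatorname{sgn}(g\cdot\xi)$ is even. Only the quadratic term therefore contributes to $E[f_w\,\xi\,1\{g\cdot\xi>0\}]$.

For a standard Gaussian vector $\zeta\in\mathbb R^{2k-2}$, splitting $\zeta$ along $g$ gives
$$E\big[\|\Pi\zeta\|^2|g\cdot\zeta|\big]=\sqrt{2/\pi}\,\big(2\|g\|+\|\Pi g\|^2/\|g\|\big).$$
Divide by $E\|\zeta\|^3$ to pass to $\omega$, and differentiate in $g$. For unit $g$ and $t=\|\Pi g\|$, we obtain
$$E\big[f_w\,\xi\,1\{g\cdot\xi>0\}\big]=\beta_k\big((4-t^2)\Pi g+(2-t^2)(g-\Pi g)\big),\tag{7}$$
where
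$$\beta_k=\frac{\gamma k^{3/2}\,E\big[s(1-|e^*u|^2)^{3/2}\big]}{\sqrt{2\pi}\,E\|\zeta\|^3}\ge c\gamma .$$

For every unit vector $v$, we have $E(v\cdot\xi)^2\le1$ and $E(v\cdot\xi)^4\le C$. Also $E(y-F(\xi))^4\le C$. Given the past, the mean of $\hat g_j$ thus differs from (7) by at most $\|f_0-f_w\|_\mu+a_0P$ in norm. Its variance in each direction is at most $C/n_1$.

Let $h$ be the difference between $\hat g_j$ and (7), divided by $\beta_k$. Since $k\le\alpha^{-2}$, Chebyshev's inequality and (6) show that, with probability at least $1-\delta$,
$$\|h\|\le\eta\quad\text{and}\quad\|\Pi h\|\le\eta\alpha$$
for all neurons and steps. Initially $t^2$ has the $\mathrm{Beta}(1,k-2)$ law. So all neurons start with $t\ge\alpha$, except with probability at most $Pk\alpha^2=\delta$.

Work on these two events and follow one neuron. Put $\tau=\|g-\Pi g\|/t$, so that $1/t\le1+\tau$. While $t\ge\alpha/2$, the next value of $\tau$ is at most
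$$\frac{(2-t^2)\tau t+\eta}{(4-t^2-2\eta)t}\le\frac{\tau/2+\eta(1+\tau)/3}{1-2\eta/3}\le\frac23\tau+\eta ,$$
and the direction of $\Pi g$ turns by at most $2\eta$. By induction, $\tau\le(2/3)^i/\alpha+3\eta$ after $i$ steps, which keeps $t\ge\alpha/2$. At the end,
$$\|g_j-v_j\|\le(2/3)^T/\alpha+3\eta+2\eta T\le\delta .\qquad∎$$

**Theorem 5.** *Assume (6), and let $\mathcal S$ be the event of Lemma 5. Let $\psi$ and $H$ be as in Lemma 3, and let $P\ge CH^2B^2$. The output $\hat f$ of steps 1–3 satisfies*
$$E\big[1_{\mathcal S}R(\hat f,f_0)\big]\le2\|f_0-\psi(w^*\xi)\|_\mu^2+CH^2\Big(\frac1{B^4}+\frac{B^4}P+B^2\delta^2\Big)+\frac{CPB^2}{\sqrt{n_2}} .$$

*Proof.* Identify the range of $\Pi$ with $\mathbb C$ through $\xi\mapsto w^*\xi$. The $v_j$ are independent and uniform on its unit circle. Put $a_j^*=2B\,a(v_j,b_j)/P$. Then $\|a^*\|\le1$ and $\sum_j|a_j^*|\le CHB$.

The mean of $\sum_ja_j^*\sigma(v_j\cdot\xi+b_j)$ over the $(v_j,b_j)$ is the integral of Lemma 3 restricted to $|b|\le B$. It is within $CH/B^2$ of $\psi(w^*\xi)$ in $L^2(\mu)$. The integrated variance of the sum is at most $CH^2B^4/P$. On $\mathcal S$, replacing $v_j$ by $g_j$ changes the sum by at most $CHB\delta$ in $L^2(\mu)$. This bounds the risk at $a^*$ by the first two terms.

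Step 3 minimizes a convex function over the unit ball, using stochastic gradients with second moment at most $CP^2B^4$. By the standard guarantee for projected SGD [18, Chapter 14], the averaged iterate has expected excess loss at most $CPB^2/\sqrt{n_2}$. ∎

Condition (6) asks for a base point nearly orthogonal to the unknown $w_0$. Validation finds one:

4. Run steps 1–3 at $n_0$ independent uniform base points, reusing the same observations. Truncate the outputs at a level $B_0\ge1$. Keep the one with the least squared loss on $n_3$ fresh observations.

For each candidate $f$, the variable $f(x)^2-2yf(x)$ has variance at most $CB_0^4$. The expected risk of the selected candidate therefore exceeds that of the best candidate by at most
$$CB_0^2\sqrt{n_0/n_3}.\tag{8}$$
We call steps 1–4 *layerwise SGD*. The procedure uses no knowledge of $w_0$.

## 4 Separations on specific manifolds

### 4.1 Sharp exponents for the four families

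Lemma 1 controls $\mathcal E$ only up to $n\approx\sqrt N$. For the families in the table, we can reach $N/\log N$. Let $\iota$ denote reversal of orientation on the oriented Grassmannian, and multiplication by $\exp(i\pi/p)$ on the lens space.

**Lemma 6.** *Fix a family, including $m$ and $p$. There is $c>0$ such that the following hold with $N=ck^q$ as $k\to\infty$.*

*(i) Equivariant maps of dimension less than $N$ are constant in the first two families, and $\iota$-invariant in the last two.*

*(ii) If $n\log k=o(k^q)$, then $\Pr(\mathcal E)\to1$, at a rate independent of $J$.*

*Proof.* An irreducible representation that receives a nonzero equivariant map occurs in $L^2(M)$. We use two classical decompositions.

For the sphere [9], $L^2(S^{2k-1})$ is the sum of the irreducible spaces $\mathcal H_{a,b}$ of harmonic polynomials of bidegree $(a,b)$, and
$$\dim\mathcal H_{a,b}=\frac{a+b+k-1}{k-1}\binom{a+k-2}a\binom{b+k-2}b .\tag{9}$$
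Planar shape space keeps the terms with $a=b$. The lens space keeps those with $a\equiv b\pmod p$. Call $\ell=a+b$ the degree.

For the oriented Grassmannian [20], the highest weights that occur are the partitions $\lambda_1\ge\dots\ge\lambda_m\ge0$ whose $m$ entries have the same parity. The even ones give the functions on the Grassmannian. Call $\ell=\sum_i\lambda_i$ the degree.

In both cases, a real irreducible component of degree $\ell$ lies in the $\ell$-th tensor power of the defining real representation. For each fixed integer $A$, its dimension is at least $c_Ak^{\min(\ell,A)}$. For the sphere this follows from (9), which increases in $a$ and $b$. For partitions it follows from Weyl's dimension formula: deleting a column of the Young diagram does not increase the dimension, and a fixed partition of size $j$ has dimension of order $k^j$. When $\ell\ge A$, delete columns until the size lies in $[A,A+m)$.

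With $c=c_q$, a component of dimension less than $N$ has degree less than $q$. In the first two families, this forces degree zero. In the third it forces $\lambda_m=0$, so $\lambda$ is even. In the fourth it forces $a=b$. This proves (i).

For (ii), $\mathsf K/r^2$ is a convex combination of the normalized Gram matrices $\mathsf K'$ of the irreducible components of $J_+$. It suffices to show that $E\|\mathsf K'-I\|\to0$ uniformly over components. If $\ell>2q$, the proof of Lemma 1 gives
$$E\|\mathsf K'-I\|\le Cn\,k^{-q-1/2}\to0.$$

Let $\ell\le2q$. We use the following result [21, Theorem 5.62]. For $n$ independent unit vectors in dimension at least $n$, each with second moment matrix proportional to the identity, the Gram matrix satisfies
$$E\|\mathsf K'-I\|\le C\Big(\log n\cdot E\max_i\sum_{j\ne i}(\mathsf K'_{ij})^2\Big)^{1/2}.\tag{10}$$
Irreducibility gives the required isotropy. Given $x_i$, the entries $\mathsf K'_{ij}$, $j\ne i$, are independent and centered, with second moment at most $1/N$. Each is an $\ell$-Lipschitz function of a Haar element of $G$, since it is a matrix coefficient of the $\ell$-th tensor power. Concentration on $G$ [13] gives
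$$\Pr\big((\mathsf K'_{ij})^2>k^{-1/2}\big)\le2\exp(-c\sqrt k).$$

Truncate the squared entries at $k^{-1/2}$. Applying $e^t\le1+2t$ on $[0,1]$ to the exponential moments of the row sums yields
$$E\max_i\sum_{j\ne i}(\mathsf K'_{ij})^2\le\frac{2n}N+\frac{\log n}{\sqrt k}+2n^2\exp(-c\sqrt k).$$
So (10) tends to zero. ∎

By (4), the target in the next theorem is exactly an eDNN with two neurons on the standard embedding. It is nevertheless learned faster in a tangent space.

**Theorem 6.** *Fix a family, including $m$ and $p$. Let $f_0([u])=[Q(\sqrt k\,w^*u)]_1$, where $w^*w=I$. Its variance tends to $v_*=\operatorname{Var}[Q(Z)]_1>0$, with $Z$ standard Gaussian. For every $\varepsilon>0$ there is $C$ such that the following hold as $d\to\infty$.*

*(i) If $n\ge Cd$, a truncated weight-decay tDNN with one hidden layer, bounded width, suitable $\lambda$ and a uniformly random base point has expected risk at most $\varepsilon$.*

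*(ii) If $n\ge Cd^q$, a truncated weight-decay eDNN on $k^{q/2}J_0$, with two neurons and suitable $\lambda$, has expected risk at most $\varepsilon$.*

*(iii) Let $n\log d=o(d^q)$, and take any sequence of equivariant embeddings. With probability tending to one, every minimizer of (1), of any depth and width and for any $\lambda>0$, has risk at least $v_*-o(1)$, with or without truncation. A rotation-invariant learner that also satisfies $\kappa^2n=o(d^q)$ has expected risk at least $v_*-o(1)$.*

*Proof.* Part (i) follows from Theorem 4 and Lemma 4 with $A=2\sqrt{mk}$.

For (ii), use (4) and $[t]_1=\sigma(t+1)-\sigma(t-1)-1$. This represents $f_0$ with a penalty independent of $k$. Apply Lemma 4 with $A=\sqrt m\,k^{q/2}$.

For (iii), note that $f_0\circ\iota=-f_0$ in the last two families. Lemma 6(i) therefore gives $\Delta_N(f_0)^2=\operatorname{Var}f_0$ in all four. Apply Theorems 2 and 3 with Lemma 6(ii). ∎

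### 4.2 The planar shape

On planar shape space the gap persists under gradient training, even for a linear function of the Veronese–Whitney embedding $uu^*$.

**Theorem 7.** *On $\Sigma_2^{k+1}$, let $f_0([u])=k|w_0^*u|^2$ with $\|w_0\|=1$. Its variance is $(k-1)/(k+1)$.*

*(i) For every fixed $\varepsilon>0$ and all large $d$, layerwise SGD attains expected risk at most $\varepsilon$ with bounded width and $O(d\log^4d)$ observations.*

*(ii) On any sequence of equivariant embeddings, a rotation-invariant learner with $n(\kappa^2+\log d)=o(d^2)$ has expected risk at least $1-o(1)$.*

*Proof.* Part (ii) follows from Theorem 3 and Lemma 6.

For (i), take $\gamma=1$ in (5), and let constants depend on $\varepsilon$. Given $e$, let $w$ be the normalized projection of $w_0$ onto $e^\perp$. Then $\|w-w_0\|\le2|e^*w_0|$, so $\|f_0-f_w\|_\mu\le C|e^*w_0|$.

Put $z=\sqrt k\,w^*u$. Each moment of $z$ is bounded uniformly in $k$, and Lemma 2 gives $w^*\xi=sz$. Hence $\|f_w-|w^*\xi|^2\|_\mu=O(k^{-1/2})$. Let $\psi$ be $|z|^2$ times a smooth cutoff of large fixed radius, and take $B_0$ large and fixed. The errors due to the cutoff and to truncating $f_0$ are then as small as we wish. Choose $B$, then $P$ and $\delta$, and then $n_2$, all independent of $k$. They can be chosen to make the other terms of Theorem 5, and the failure contribution $CB_0^2\delta$, as small as we wish.

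Now $T\asymp\log k$, $\eta\asymp1/\log k$ and $\alpha\asymp k^{-1/2}$. Take $a_0$ small and $n_1\asymp k\log^3k$. Then (6) holds whenever $|e^*w_0|\le c/(\sqrt k\log k)$. Since
$$\Pr(|e^*w_0|\le t)=1-(1-t^2)^{k-1},\tag{11}$$
this has probability at least $c/\log^2k$. Among $n_0=\lceil\log^3k\rceil$ base points, one satisfies it with probability tending to one. With $n_3=k$, the selection cost (8) tends to zero. The total sample size is $Tn_1+n_2+n_3=O(k\log^4k)$. ∎

### 4.3 Lens spaces: an exponential gap

We now let the order of $\Gamma$ grow. Take $k$ odd, $M=S^{2k-1}/\mathbb Z_k$ and $d=2k-1$. Fix a nonzero smooth function $\chi:\mathbb R\to[0,1]$ supported in $[1,2]$. For any unit vector $w_0$, define the smooth target
$$f_0([u])=\varphi(\sqrt k\,w_0^*u)+|w_0^*u|^2,\qquad \varphi(z)=\chi(|z|)\cos(k\arg z).$$
Its variance tends to $v_*=\frac12E\chi(|Z|)^2>0$, where $Z$ is a standard complex Gaussian variable. Thus $v_*$ is the limiting risk of the best constant.

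**Theorem 8.** *As $d\to\infty$, the following hold uniformly in $w_0$.*

*(i) Layerwise SGD attains expected risk at most $C/d$, with at most $d^C$ observations and arithmetic operations.*

*For every equivariant embedding $J$ of $M$:*

*(ii) If $n\le2^{d/3}$, then with probability at least $1-4(d+1)2^{-d/3}$, every minimizer of (1), of any depth and width and for any $\lambda>0$, has risk at least $v_*-o(1)$.*

*(iii) If $n\le2^{d/3}$, every rotation-invariant learner with gain $\kappa\le2^{d/4}$ has expected risk at least $v_*-o(1)$.*

*(iv) If $J$ is $1$-Lipschitz and $S^{L+1}\le2^{d/2}$, then $R(F\circ J,f_0)\ge v_*-o(1)$ for every $F\in\mathcal F(L,P,S,1)$, however it is trained.*

*The $o(1)$ terms do not depend on $J$.*

*Proof.* If $a\equiv b\pmod k$ and $a\ne b$, then $\max(a,b)\ge k$. By (9),
$$\dim\mathcal H_{a,b}\ge N:=\binom{2k-1}k\ge\frac{2^d}{d+1}.$$
All equivariant maps of dimension less than $N$ are therefore $U(1)$-invariant, and so is $|w_0^*u|^2$. The $\varphi$-term has mean zero on every $U(1)$-orbit. Hence
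$$\Delta_N(f_0)^2\ge\|\varphi(\sqrt k\,w_0^*u)\|_\mu^2\to v_* .$$
Parts (ii), (iii) and (iv) now follow from Lemma 1 together with Theorems 2, 3 and 1, respectively. We use $|y_i|\le3$ and $\operatorname{diam}(M)\le\pi$.

For (i), the target has the form (5) with $\gamma=1/k$. Given $e$, define $w$ and $z$ as in the previous proof. Since $\varphi$ is $Ck$-Lipschitz,
$$\|f_0-f_w\|_\mu\le Ck^{3/2}|e^*w_0|.$$
We have $w^*\xi=sz$ with $s$ real and positive. The log map thus preserves the rapidly varying angle exactly, and
$$|\varphi(w^*\xi)-\varphi(z)|\le|\chi(s|z|)-\chi(|z|)|\le C(1-s)\le C|e^*u| .$$
It follows that $\|f_w-\varphi(w^*\xi)\|_\mu^2\le C/k$.

Apply Theorem 5 with $\psi=\varphi$ and
$$H=Ck^5,\qquad B=k^3,\qquad P=k^{23},\qquad \delta=k^{-9},\qquad n_2=(kPB^2)^2.$$
Condition (6) holds for polynomial $n_1$ and $1/a_0$ whenever $|e^*w_0|\le k^{-C'}$, where $C'$ is a large fixed integer. For such a base point, every term of Theorem 5 is $O(1/k)$. Take $B_0=2$. Truncation then does not increase the risk, and failure of Lemma 5 contributes $O(\delta)$.

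By (11), a uniform base point satisfies the condition with probability at least $k^{-2C'}$. With $n_0=k^{2C'+1}$, all base points fail with probability at most $\exp(-k)$. With $n_3=k^2n_0$, the cost (8) is $O(1/k)$. All sample sizes, widths and iteration counts are polynomial in $k$. ∎

**Remark 4.1.** Parts (ii) and (iii) allow unlimited computation, so they are not a consequence of the cost of writing down a high-dimensional embedding. The inner products $\operatorname{Re}\big((u^*u')^k\big)$ of the standard embedding are in fact cheap to compute. Some restriction on the estimator is necessary, because a learner that knows $J$ could invert it and run the algorithm of part (i).

## 5 Discussion

An equivariant embedding loses no information, but symmetry can force it to spread part of that information evenly over very many directions. Training points are then almost orthogonal in those directions, and fitting them one at a time takes smaller weights than learning the target. The log map gives up some symmetry by choosing a base point, and keeps the information in $d$ coordinates. Theorems 6–8 show that this can reduce the sample size by any fixed power of $d$, or exponentially.

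We do not claim that tangent coordinates are better for every target. Our bounds give no gap on the sphere, which embeds equivariantly in dimension $d+1$. They do not cover the noncompact space of positive definite matrices. The polynomial in Theorem 8(i) has not been optimized. Two questions remain open here: how the gap behaves for designs concentrated near a mean shape, and whether the gain condition can be dropped for ordinary gradient descent.

## References

[1] E. Abbe and E. Boix-Adserà. On the non-universality of deep learning: quantifying the cost of symmetry. *NeurIPS*, 2022.

[2] F. Bach. Breaking the curse of dimensionality with convex neural networks. *JMLR* 18, 2017.

[3] A. R. Barron. Universal approximation bounds for superpositions of a sigmoidal function. *IEEE Trans. Inform. Theory* 39, 1993.

[4] M. Chen, H. Jiang, W. Liao and T. Zhao. Nonparametric regression on low-dimensional manifolds using deep ReLU networks. *Information and Inference* 11, 2022.

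[5] A. Damian, J. D. Lee and M. Soltanolkotabi. Neural networks can learn representations with gradient descent. *COLT*, 2022.

[6] N. Dym and S. J. Gortler. Low dimensional invariant embeddings for universal geometric learning. arXiv:2205.02956.

[7] A. Edelman, T. Arias and S. Smith. The geometry of algorithms with orthogonality constraints. *SIAM J. Matrix Anal. Appl.* 20, 1998.

[8] Y. Fang, I. Ohn, V. Gupta and L. Lin. Intrinsic and extrinsic deep learning on manifolds. arXiv:2302.08606.

[9] G. B. Folland. Spherical harmonic expansion of the Poisson–Szegő kernel for the ball. *Proc. Amer. Math. Soc.* 47, 1975.

[10] B. Ghorbani, S. Mei, T. Misiakiewicz and A. Montanari. Linearized two-layers neural networks in high dimension. *Ann. Statist.* 49, 2021.

[11] K. Hornik. Approximation capabilities of multilayer feedforward networks. *Neural Networks* 4, 1991.

[12] Z. Li, Y. Zhang and S. Arora. Why are convolutional nets more sample-efficient than fully-connected nets? *ICLR*, 2021.

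[13] E. Meckes. *The Random Matrix Theory of the Classical Compact Groups*. Cambridge University Press, 2019.

[14] B. Neyshabur, R. Tomioka and N. Srebro. Norm-based capacity control in neural networks. *COLT*, 2015.

[15] A. Y. Ng. Feature selection, $L_1$ vs. $L_2$ regularization, and rotational invariance. *ICML*, 2004.

[16] P. Rosa, V. Borovitskiy, A. Terenin and J. Rousseau. Posterior contraction rates for Matérn Gaussian processes on Riemannian manifolds. *NeurIPS*, 2023.

[17] J. Schmidt-Hieber. Deep ReLU network approximation of functions on a manifold. arXiv:1908.00695.

[18] S. Shalev-Shwartz and S. Ben-David. *Understanding Machine Learning*. Cambridge University Press, 2014.

[19] J. W. Siegel, S. Hordan, H. Lawrence, A. Syed and N. Dym. Quantitative approximation rates for group equivariant learning. arXiv:2602.20370.

[20] R. S. Strichartz. The explicit Fourier decomposition of $L^2(SO(n)/SO(n-m))$. *Canad. J. Math.* 27, 1975.

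[21] R. Vershynin. Introduction to the non-asymptotic analysis of random matrices. In *Compressed Sensing*, Cambridge University Press, 2012.

[22] R. T. Wang, L.-H. Lim and K. Ye. Linear representations of manifolds. arXiv:2605.14013.

[23] C. Wei, J. D. Lee, Q. Liu and T. Ma. Regularization matters: generalization and optimization of neural nets v.s. their induced kernel. *NeurIPS*, 2019.
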